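\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Why Does Bias Reverse? Comparing Payoffs per Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rambachan and Roth showed that as police grow more prejudiced against a group,
a predictor trained on the outcomes of their searches assigns that group lower
risk. We prove this bias reversal theorem, at full strength, by a single
comparison of two fractions. Judged by her own payoff, the less prejudiced of
two officers earns a larger, nonnegative total from fewer searches, and so earns
more per search. The proof does not presuppose that truncated means are
monotone, and it does not divide the searched sample into parts. The same
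comparison works for officers who choose from an arbitrary menu of search rules
that includes searching no one.
\end{abstract}

\section{Introduction}

When outcomes are recorded only for the people whom a human chooses to examine,
that person's prejudice shapes the training data. Rambachan and Roth \cite{RR}
found that the effect on an algorithm can run opposite to the prejudice. In
their model, a stronger taste for searching a group lowers the \textit{hit
rate}, the share of searches that find contraband, at every value of that
group's recorded features. An algorithm that learns the hit rate therefore
treats the group more leniently. They call this \textit{bias reversal}.

This paper gives a simpler proof of their main result, Theorem 1 of \cite{RR}.
The original proof reduces it to the statement that a truncated mean
$\E[Z \mid Z \geq t]$ rises with $t$, which is taken as immediate. The standard
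justification of that statement splits the people searched by a more prejudiced
officer into those who would have been searched anyway and those who would not.
It then bounds the average risk of each part and recombines the parts. We
compare the two hit rates directly.

To see the idea, take two officers and score both of their search rules by the
payoff of the less prejudiced one. Her own rule earns at least as much as her
colleague's, and at least zero, because it is optimal for her. It also uses no
more searches. It therefore earns at least as much \textit{per search}. But the
payoff per search of any rule is its hit rate minus her net cost of a search, so
her hit rate is at least as high as her colleague's.

Our argument has precedents in two literatures. The first studies outcome tests
for taste-based discrimination in the sense of \cite{Becker}. Anwar and Fang
\cite{AF} relate lower search costs to lower hit rates when signals have
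monotone likelihood ratios, and \cite{SCG} represents the hit rate as a
truncated mean of risk. Jin \cite{Jin} restates bias reversal under a strict
likelihood ratio assumption and studies its consequences for profits. The second
literature, on tail risk, is mathematically closer. The expression
$t + \E[(Z-t)^+]/\alpha$, which underlies our proof, is the one that Rockafellar
and Uryasev \cite{RU} minimize to compute conditional value-at-risk. Acerbi and
Tasche \cite[Propositions 3.4 and 5.1]{AT} compare a tail mean with the mean over
any event of at least the same probability, by a sign argument of
Neyman--Pearson type. Bias reversal can be deduced from their results, and our
inequality is a rearranged special case of theirs. We do not claim the inequality
as new, and our proofs invoke none of these results. Our contribution is to see
that the officer's objective already supplies this bound, so that the model
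yields the theorem with no intermediate construction.

The theorem is elementary, and any saving in length is necessarily modest. We
therefore also show that the proof uses less of the model. It survives in
settings where the searched samples are not nested and the newly searched people
are riskier than the old average.

Section \ref{sec:model} recalls the model. Section \ref{sec:baseline} gives the
proof and compares it with earlier ones. Section \ref{sec:extensions} treats
restricted and noisy decisions. The proof for noisy decisions is in the Appendix.

\section{A Model of Selective Search}\label{sec:model}

The model is that of \cite{RR}, and we keep its policing vocabulary.

\subsection{Individuals}

An individual has recorded features $X$, unrecorded features $U$, a group
$R \in \{0,1\}$ and an outcome $Y$. Group $R=1$ is the target of prejudice. In
\cite{RR}, $Y \in \{0,1\}$ indicates contraband.

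We work throughout in one arbitrary cell $(X,R)=(x,r)$. The symbols $\mathbb{P}$
and $\E$ refer to the conditional law in that cell, under which we require only
that $Y$ be integrable. An individual's \textit{risk} is $\mu = \E[Y \mid U]$.
Its distribution is unrestricted and may have atoms.

\subsection{Search decisions}

The officer sees $(X,U,R)$. Searching pays her $Y - c + \tau R$ and not searching
pays zero, where $c$ is a cost and $\tau$ measures prejudice. She follows the
optimal rule
\[
    S_\tau = 1(\mu \geq c - \tau r).
\]
We allow every real $\tau$. Negative values give the hiring version of the model
\cite[Section 4.1]{RR}, in which prejudice raises the threshold.

\subsection{The trained predictor}

The algorithm learns the mean outcome among those searched in each cell. Whenever
$\E[S_\tau]>0$, its prediction is the hit rate
\[
    h_\tau(x,r) = \E[Y \mid S_\tau = 1] = \frac{\E[Y S_\tau]}{\E[S_\tau]}.
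\]
This is the quantity written $\E_{\hat P_\tau}[Y \mid X=x, R=r, S^*=1]$ in
\cite{RR}. We omit $(x,r)$ when the cell is clear, and write $z^+ = \max(z,0)$.

\section{Baseline results}\label{sec:baseline}

\subsection{Bias reversal}

The two fractions below are the payoffs per search of two officers' rules, both
computed at the net cost $t$ of the less prejudiced officer.

\begin{thm}[Rambachan and Roth]\label{thm:main}
For every $x$, the prediction $h_\tau(x,1)$ is weakly decreasing in $\tau$ and
the prediction $h_\tau(x,0)$ is constant in $\tau$, each on the set of $\tau$ for
which its cell is searched with positive probability.
\end{thm}

\begin{proof}
If $r=0$, the rule $S_\tau$ does not involve $\tau$. If $r=1$, take
$\tau<\tau'$ and put $t = c-\tau$. Then
\begin{equation}\label{eq:main}
    h_{\tau'} - t
    \;=\; \frac{\E[(\mu-t)\,S_{\tau'}]}{\E[S_{\tau'}]}
    \;\leq\; \frac{\E[(\mu-t)^+]}{\E[S_{\tau}]}
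    \;=\; h_\tau - t .
\end{equation}
The equalities follow from iterated expectations and
$(\mu-t)S_\tau = (\mu-t)^+$. The inequality holds because the numerator on the
right is nonnegative and at least the one on the left, while
$0<\E[S_\tau] \leq \E[S_{\tau'}]$.
\end{proof}

The consequence for automated decisions, Corollary 1 of \cite{RR}, follows.

\begin{cor}
Suppose the predictions are defined in almost every cell, and an automated rule
searches when $h_\tau(x,r) \geq c_{min}$. As $\tau$ rises, the searched set and
the search rate weakly shrink in group $1$ and are unchanged in group $0$.
\end{cor}

\begin{proof}
Apply the weakly increasing map $z \mapsto 1(z \geq c_{min})$ to the predictions
in Theorem \ref{thm:main}, and average over $x$ within each group.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof in \cite{RR} centers the risk, rewrites the search rule as a threshold
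on the centered variable, and applies iterated expectations. It then appeals to
the monotonicity of truncated means. Since $h_\tau = \E[\mu \mid \mu \geq c-\tau]$
in group $1$, that last step carries the whole inequality. Display
\eqref{eq:main} replaces both the reduction and the last step.

The shortest earlier proof of that step that we know is the folklore comparison
of marginal and average searches. Let $M = S_{\tau'} - S_\tau$ indicate the newly
searched. After setting aside the case $\E[M]=0$, one establishes
\begin{equation}\label{eq:folklore}
    h_{\tau'} = \frac{\E[S_\tau]}{\E[S_{\tau'}]}\, h_\tau
              + \frac{\E[M]}{\E[S_{\tau'}]}\, \E[\mu \mid M=1],
    \qquad \E[\mu \mid M=1] \leq t,
    \qquad t \leq h_\tau ,
\end{equation}
and substitutes the two bounds into the identity. Clearing denominators avoids
the special case, but one must still split the sample, bound each part and
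recombine. The argument of \cite{AT} is built for tails of a prescribed
probability. It introduces a quantile and an indicator corrected for atoms, and
then checks the sign of a difference of normalized indicators on each side of the
quantile.

Display \eqref{eq:main} needs no third population, mixture identity or quantile.
It uses just two numbers from each rule: its total payoff and its search rate.
The next section shows that this is less information than \eqref{eq:folklore}
requires.

\section{Extensions}\label{sec:extensions}

\subsection{When the officer chooses from a restricted menu}

An officer may be unable to search exactly the people she would like. For
example, she may have to pick one of several checkpoints and search everyone who
passes it. Fix a cell $(x,1)$. Let $\mathcal{D}$ be any set of $\{0,1\}$-valued
random variables, representing the feasible rules in that cell. We assume that
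$\mathcal{D}$ does not depend on $\tau$ and contains the rule $0$, which searches
no one.

\begin{proposition}\label{prop:menu}
Let $\tau<\tau'$. Suppose that $D$ maximizes $\E[(Y-c+\tau)D]$ over
$\mathcal{D}$, that $D'$ maximizes $\E[(Y-c+\tau')D']$ over $\mathcal{D}$, and
that $\E[D]>0$. Then $\E[D'] \geq \E[D]$ and
$\E[Y \mid D'=1] \leq \E[Y \mid D=1]$.
\end{proposition}

\begin{proof}
Put $t=c-\tau$ and $t'=c-\tau'$. Optimality gives
\[
    \E[(Y-t)D] \geq \E[(Y-t)D'], \qquad \E[(Y-t')D'] \geq \E[(Y-t')D].
\]
Adding these yields $(t-t')(\E[D']-\E[D]) \geq 0$, which is the first claim.
Also $\E[(Y-t)D] \geq 0$, since $0 \in \mathcal{D}$. Hence, as in
\eqref{eq:main},
\[
    \E[Y \mid D'=1]-t = \frac{\E[(Y-t)D']}{\E[D']}
    \leq \frac{\E[(Y-t)D]}{\E[D]} = \E[Y \mid D=1]-t. \qedhere
\]
\end{proof}

Adding two optimality conditions is the classical revealed-preference proof that
factor demand slopes downward \cite{Samuelson}. In that language, searches are an
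input and the hit rate is its average product.

The reasoning in \eqref{eq:folklore} can fail here. Let $U$ be uniform on
$\{1,2,3,4\}$, with respective risks $1$, $0$, $0.6$ and $0.6$. The officer may
search no one, the set $A=\{1,2\}$, or the set $B=\{2,3,4\}$. At net cost $t$,
these pay $0$, $0.25-0.5t$ and $0.3-0.75t$. She chooses $A$ at $t=0.3$, and she
chooses $B$ when greater prejudice lowers $t$ to $0.1$. The two samples are not
nested. The newly searched have risk $0.6$, which exceeds both the old net cost
and the old hit rate of $0.5$. The hit rate nevertheless falls to $0.4$, in line
with Proposition \ref{prop:menu}.

\subsection{When the officer assesses risk with error}

Proposition 1 of \cite{RR} extends bias reversal to an officer who misjudges
risk. Such an officer does not maximize her true payoff, so \eqref{eq:main} does
not apply. The proof in \cite{RR} differentiates a ratio of posterior
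probabilities to obtain a likelihood ratio ordering. The means can instead be
compared directly, by the standard device behind Chebyshev's inequality for
similarly ordered functions.

\begin{proposition}[Rambachan and Roth]\label{prop:noise}
In a cell $(x,1)$, let $\epsilon$ be independent of $(Y,U)$, with density $f$ and
survival function $G(z)=\mathbb{P}(\epsilon \geq z)$. Suppose the hazard
$\lambda=f/G$ is weakly increasing on $\{G>0\}$, and let
$N_\tau = 1(\mu+\epsilon \geq c-\tau)$. Then $\E[Y \mid N_\tau=1]$ is weakly
decreasing in $\tau$ on the set where $\E[N_\tau]>0$.
\end{proposition}

The proof is given in Appendix \ref{app:noise}.

\section{Conclusion}

Bias reversal follows from one comparison of payoffs per search. The comparison
needs an officer who optimizes within each cell, who is free to search no one,
and whose prejudice acts as a constant discount on the cost of a search. It does
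not depend on the distribution of risk or on the threshold form of her rule.

\appendix

\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}

Take $\tau<\tau'$ with $\E[N_\tau]>0$. Put $t=c-\tau$, $t'=c-\tau'$ and
$a=\E[Y \mid N_{\tau'}=1]$. On the upper interval of values $m$ where
$G(t-m)>0$, define
\[
    \rho(m) = \frac{G(t-m)}{G(t'-m)}
            = \exp\Big(-\int_{t'}^{t} \lambda(z-m)\,dz\Big),
\]
and set $\rho(m)=0$ elsewhere. Then $G(t-m)=\rho(m)G(t'-m)$ for every $m$.
Because $\lambda$ is weakly increasing, so is $\rho$, and therefore
$(\mu-a)\rho(\mu) \geq (\mu-a)\rho(a)$. Using the independence of $\epsilon$ and
iterated expectations,
\begin{align*}
    \E[(Y-a)N_\tau]
    &= \E[(\mu-a)\,\rho(\mu)\,G(t'-\mu)] \\
    &\geq \rho(a)\,\E[(\mu-a)\,G(t'-\mu)]
     = \rho(a)\,\E[(Y-a)N_{\tau'}] = 0 .
\end{align*}
Dividing by $\E[N_\tau]$ gives $\E[Y \mid N_\tau=1] \geq a$. \hfill$\Box$

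\end{document}
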